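\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Div}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Convergence rates of vector-valued linear functionals\\ in arbitrary convex models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal rate for estimating a real linear functional, such as a derivative of a regression function at a point, is known in every convex model: by a theorem of Donoho and Liu it is a two-point modulus of continuity.
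For a functional with values in $\RR^D$, this modulus can miss the rate by a power of $D$.
In this work we give a vector-valued counterpart of that theorem.
We define a modulus through the covering numbers of images of R\'enyi balls, and prove that it determines the minimax error in every dominated convex model, for every sample size and every failure probability $\eps\le1/8$.
The upper and lower bounds differ by a power of $\ln D$ in the Euclidean norm, and by $D^{o(1)}$ in an arbitrary norm. Some power of $\ln D$ is unavoidable.
For regression with finite variance noise over a symmetric convex class, the gap is at most a single factor $\ln D$ in any norm, and this is sharp.
As an application, we find the optimal rates for derivatives of smooth vector-valued functions in $\ell_q$ norms, jointly in $n$, $D$ and $\eps$.
\end{abstract}

\section{Introduction}

A basic task of non-parametric statistics is to estimate a linear functional of an unknown function from $n$ noisy samples. When the function is $k$-times smooth on $\RR^d$ and the functional is an $m$-th derivative at a point, Stone \cite{stone} showed that the optimal rate is $n^{-r}$, with $r=\frac{k-m}{2k+d}$. Aizenbud and Sober \cite{AS} took up the same problem for functions with values in $\RR^D$, where $D$ is very large, and asked how the error depends on $D$ and on the failure probability $\eps$. For noise of bounded total variance, they obtained an error of order $(\ln(1/\eps)/n)^r$ by combining local polynomial regression with a vector-valued median trick.

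In the scalar case, Stone's rate is an instance of a general law. Let $\PP$ be any convex set of distributions and let $T:\PP\to\RR$ be affine. Donoho and Liu \cite{DL} proved that the minimax error is of the order of
\begin{equation}\label{eq:DL}
\sup\{|T(P)-T(P')|~:~P,P'\in\PP,\ h^2(P,P')\le 1/n\},
\end{equation}
where $h$ is the Hellinger distance (see also \cite{IK,donoho,JN09,PW}). Thus, finding a rate is reduced to a geometric computation.

For vector-valued $T$ this law fails. Already for the mean of a distribution on $\RR^D$ with second moment matrix at most $I_D$, the modulus \eqref{eq:DL} is of order $\sqrt{1/n}$, whereas the error is of order $\sqrt{D/n}$. The general form of the two questions of \cite{AS} is therefore this: which quantity replaces \eqref{eq:DL} for a high dimensional target, and how does $\eps$ enter it?

Answers are known when there is additional structure. If the loss is comparable to the information distance of the model, the rate is given by the entropy equations of Le Cam, Birg\'e, and Yang and Barron \cite{lecam,birge,YB}; see \cite{neykov,SN} for convex classes. For linear images of a signal in Gaussian noise, Juditsky and Nemirovski \cite{JN20} have near-optimal estimators when the signal set and the dual unit ball of the loss are spectratopes. Unconstrained mean estimation in general norms is treated in \cite{LMnorm,BM}. The bounds of Chen et al.\ \cite{chen} apply to general convex models, but in our setting they leave a gap that can be a power of $D$. Lower bounds that depend on $\eps$ are developed in \cite{MVS,esposito}. We know of no earlier characterization, for arbitrary convex models, that loses less than a power of $D$.

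The main result of this work is such a characterization. For $0<\alpha<1$, let
\[
\Div_\alpha(P\|Q)=-\frac1{1-\alpha}\ln\int (dP)^\alpha(dQ)^{1-\alpha}
\]
be the R\'enyi divergence. For $j=0,1,2,\ldots$ put
\[
\ell=\ln\frac1\eps,\qquad H_j=2^j\ell,\qquad \alpha_j=\frac{2^j}{2^j+1},\qquad N_0=1,\qquad N_j=e^{H_j}\quad(j\ge1).
\]
For a subset $S$ of a normed space, let $e_j(S)$ be the infimum of the radii $\rho$ such that at most $N_j$ closed balls of radius $\rho$ cover $S$. Define
\begin{equation}\label{eq:modulus}
\begin{gathered}
\BB_j(Q,\lambda)=\{P\in\PP:\Div_{\alpha_j}(P\|Q)\le\lambda H_j/n\},\\
\omega_j=\sup_Q\, e_j\big(T(\BB_j(Q,1))\big),\qquad \omega=\sup_{j\ge0}\omega_j ,
\end{gathered}
\end{equation}
where $Q$ ranges over all probability measures. We prove that the smallest error attainable with probability $1-\eps$ lies between $\omega/64$ and $C\ln^7(2+D/\ell)\,\omega$ in the Euclidean norm. In an arbitrary norm, the logarithmic factor becomes $\exp(C\sqrt{\ln(2+D/\ell)})$. No assumption on smoothness, moments or likelihood ratios is needed.

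The term $\omega_0$ is the two-point modulus at confidence $1-\eps$, and for $D=1$ we recover the theorem of Donoho and Liu. The orders $\alpha_j$ are explained by the identity \cite{vEH}
\[
\Div_{\alpha_j}(P\|Q)=\inf_{P'}\big\{\KL(P'\|Q)+2^j\KL(P'\|P)\big\}.
\]
Informally, $P\in\BB_j(Q,1)$ when a sample from $P$, on an event of probability about $\eps$, carries at most $H_j$ units of information against $Q$.

The lower bound is a Fano-type argument of a standard kind (compare \cite{gunt}). Our contribution is the estimator that nearly attains it. It keeps a list of candidate values and shortens the list one scale at a time. Several of its ingredients are borrowed. Spreading the entropy of a list over the observations is the argument of Yang and Barron \cite{YB}. Obtaining tests of convex hypotheses from a first order optimality condition goes back to \cite{lecam,birge,JN09}. The function we optimize is that of Gallager \cite{gallager} and Sibson \cite{sibson}, and re-optimizing it after each observation is in the spirit of exploration by optimisation \cite{LS}. The averaging in Algorithm \ref{alg:stage} resembles Maurey's argument \cite{pisier}.

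\section{Algorithm description}

Throughout, $\PP$ is a convex model and $T$ is an affine map from $\PP$ into a normed space $E$. Covering radii are infima, so in the algorithms each of them, and each $\omega_j$, stands for an arbitrary larger number. At the end of each proof these numbers are decreased to their limits.

The basic step receives a list of convex subsets of $E$, which we call cells. One of the cells contains the true value $T(P)$. The step returns at most $N_j$ points, one of which is close to that cell.

To do so, it keeps weights $q(a)$ on the cells. Before each observation it picks from every cell a representative $P_a\in\PP$, with density $p_a$, so as to maximize
\begin{equation}\label{eq:gallager}
\int\Big(\sum_a q(a)\,p_a^\alpha\Big)^{1/\alpha},\qquad \alpha=\alpha_j .
\end{equation}
These are the representatives that are hardest to tell apart. The weights are then multiplied by $g_a=p_a^\alpha/\sum_bq(b)p_b^\alpha$, evaluated at the observation. The weight of the true cell tends to grow whenever its representative is far from the measure $Q$ proportional to the integrand in \eqref{eq:gallager}. Since a weight cannot exceed one, that representative is close to $Q$ on average. Lemma \ref{lem:onestep} supplies $g_a$, $P_a$ and $Q$ also when the maximum is not attained.

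\begin{algorithm}[H]
\caption{Localizing a list of cells}\label{alg:pass}
\begin{algorithmic}[1]
\State {\bfseries Input:} cells $C_1,\ldots,C_M$, a level $j$, a fraction $v\in(0,1]$, and $\nu=\lfloor vn\rfloor$ unused observations $W_1,\ldots,W_\nu$.
\State {\bfseries Output:} at most $N_j$ points of $E$.
\State Set $\lambda=\frac2v\big(4+\ln\frac1v+\frac{2\ln M}{H_j}\big)$.
\State If $\nu=0$, cover $T(\PP)$ by at most $N_j$ balls of radius $\lambda\omega_j$ and return their centers.
\State Discard the cells that miss $T(\PP)$; if none is left, return $0$. Let $q_1$ be uniform on the remaining cells.
\For{$s=1,\ldots,\nu$}
\State Get $g_{s,a},P_{s,a},Q_s$ from Lemma \ref{lem:onestep}, applied to the sets $T^{-1}(C_a)$ with $q=q_s$, $\alpha=\alpha_j$, $\tau=1/\nu$.
\State Let $q_{s+1}$ be the first positive rational probability vector, in a fixed enumeration, with $q_{s+1}(a)\ge e^{-1/\nu}q_s(a)g_{s,a}(W_s)$ for all $a$.
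\EndFor
\State Put $\bar Q=\frac1\nu\sum_sQ_s$. Cover $T(\BB_j(\bar Q,\lambda))$ by at most $N_j$ balls of radius $\lambda\omega_j$.
\State\Return the centers of these balls.
\end{algorithmic}
\end{algorithm}

The rounding in line 8 leaves only countably many possible states, so all our estimators are measurable.

If the cells are balls of radius $\rho$, a point near the true cell may be at distance $2\rho$ from $T(P)$. Repeating Algorithm \ref{alg:pass} at every level would therefore double the error each time. In a general norm we deal with this by skipping most levels. In a Hilbert space the doubling can be avoided: we force successive outputs to err in orthogonal directions, and then average them.

\begin{algorithm}[H]
\caption{Shortening a list in a Hilbert space}\label{alg:stage}
\begin{algorithmic}[1]
\State {\bfseries Input:} a finite list $\mathcal A\subset E$, a radius $\rho>0$, a level $j$, a fraction $w\in(0,1]$.
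\State {\bfseries Output:} a list of at most $N_j^K$ points, where $K=\lceil w^{-2}\rceil$.
\State For each $a\in\mathcal A$, form a cell equal to the ball of radius $\rho$ around $a$, with anchor $a$ and no directions.
\For{$i=1,\ldots,K$}
\State Run Algorithm \ref{alg:pass} on the current cells, at level $j$ and with $v=w/K$. Call its output $\mathcal C_i$.
\State For each cell $C$, with anchor $a$ and directions $u_1,\ldots,u_{i-1}$, and each $c\in\mathcal C_i$, let $u_i$ be the normalized component of $c-a$ orthogonal to these directions ($u_i=0$ if this component vanishes).
\State Split $[-\rho,\rho]$ into $2K$ equal intervals. For each $C$, $c$ and interval $I$, form the cell $\{t\in C:\ip{t-a,u_i}\in I\}$, with anchor $a$ and directions $u_1,\ldots,u_i$. These cells replace the current ones.
\EndFor
\State\Return all the averages $\frac1K(c_1+\cdots+c_K)$ with $c_i\in\mathcal C_i$.
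\end{algorithmic}
\end{algorithm}

The estimator starts from a fine cover of $T(\PP)$ and applies Algorithm \ref{alg:stage} at decreasing levels. Since $N_0=1$, the last list is a single point, which is $\widehat T_n$. We make no claim of computational efficiency.

\section{Main Result}

\subsection{Sampling assumptions and notations}\label{sec:assumptions}

We observe $W_1,\ldots,W_n$, drawn i.i.d.\ from an unknown $P\in\PP$. We assume that $\PP$ is a non-empty convex set of probability measures, dominated by a $\sigma$-finite measure $\mu$, and that $T:\PP\to E$ is affine. For $n\ge1$ and $0<\eps\le1/8$, the minimax error is
\[
R=\inf\Big\{\rho~:~\text{some estimator satisfies }\sup_{P\in\PP}P^n\big(\|\widehat T_n-T(P)\|>\rho\big)\le\eps\Big\}.
\]
These assumptions hold for convex classes of densities, for mixture and deconvolution models with densities, and for densities under moment constraints. They also hold for regression, with $W=(X,Y)$, if the design is known, $\EE(Y\mid X)$ lies in a convex class, and $Y$ has a conditional density with $\EE(\norm Y^p\mid X)\le\sigma^p$ for some $p\ge1$.

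We write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $\asymp$ denotes equality up to such constants.

\subsection{The main theorems}

\begin{Theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:assumptions}, we have $R\ge\omega/64$. If $E$ has dimension $D$, and $\Lambda=\ln\big(2+\frac{D}{\ln(1/\eps)}\big)$, then
\[
R\le C\Lambda^7\,\omega\quad\text{for a Euclidean norm},\qquad\qquad R\le e^{C\sqrt\Lambda}\,\omega\quad\text{for any norm}.
\]
\end{Theorem}

The Euclidean bound follows from a bound in which the dimension does not appear.

\begin{Theorem}\label{thm:hilbert}
Under the same assumptions, let $E$ be a Hilbert space. Then for every $J\ge0$,
\[
R\le C\,e_{J+1}(T(\PP))+C\Big(\sum_{j=0}^J\omega_j^{1/7}\Big)^7 .
\]
Moreover, $R\le C\big(\sum_{j\ge0}\omega_j^{1/7}\big)^7$.
\end{Theorem}

In particular, if the $\omega_j$ decay geometrically on both sides of their maximum, then $R\asymp\omega$ with constants that depend only on that decay.

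For regression over a symmetric class we can be more precise. Let $X$ have a known distribution, and let $\norm\cdot_X$ and $\ip{\cdot,\cdot}_X$ be the corresponding $L^2$ norm and inner product for $\RR^D$-valued functions. Let $\FF=-\FF$ be a convex class of such functions, pointwise bounded by $\sigma$ in the Euclidean norm. The model consists of all laws of $(X,Y)$ with
\begin{equation}\label{eq:regression}
\EE(Y\mid X)=f(X)\ \text{ for some } f\in\FF,\qquad \norm{\cov(Y\mid X)}_{op}\le\sigma^2 .
\end{equation}
Let $T$ be a linear map from the span of $\FF$ to any normed space $E$, let $R$ be the minimax error for $T(f)$, and put
\[
\delta_j=\sigma\sqrt{H_j/n},\qquad \bar\omega_j=e_j\big(\{T(f):f\in\FF,\ \norm f_X\le\delta_j\}\big).
\]

\begin{Theorem}\label{thm:regression}
In the model \eqref{eq:regression}, let $J\ge0$ be the first index with $H_J\ge n$. Then
\[
\frac14\sup_{j\ge0}\bar\omega_j\ \le\ R\ \le\ 168\sum_{j=0}^J\bar\omega_j .
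\]
The lower bound holds already for Gaussian noise. If $E$ is finite dimensional, then $R\le C\ln(2+\dim E/\ell)\,\sup_j\bar\omega_j$.
\end{Theorem}

The two sides have the form of the Sudakov and Dudley bounds for Gaussian processes. Proposition \ref{prop:gap} shows that the logarithm in Theorem \ref{thm:regression} is sharp. It also shows that the factors in Theorem \ref{thm:main} must be at least of order $\sqrt{\ln D}$ and $\ln D$, respectively. We do not claim that the exponent $7$ is optimal, and we do not know whether a power of $\ln D$ suffices for all norms in all convex models.

\section{Proofs}

We use the following standard facts \cite{vEH}. For $0<\alpha<1$, the divergence $\Div_\alpha$ is jointly convex, additive over products, non-decreasing in $\alpha$, and at most $\KL$. Also, $h$ is a metric, $h^2$ is jointly convex, and $\Div_{1/2}=-2\ln(1-h^2)$. Note that $\ell\ge\ln8>2$ and that $(1-\alpha_j)H_j=\alpha_j\ell$.

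\subsection{Proof of the lower bound in Theorem \ref{thm:main}}

\begin{Lemma}\label{lem:fano}
Let $P_1,\ldots,P_M$ belong to the model, and suppose that their values of $T$ are pairwise more than $2\rho$ apart. Then $R\ge\rho$ in each of the following cases:
\begin{enumerate}
\item $j\ge1$, $M>N_j$, and for some $Q$ we have $\Div_{\alpha_j}(P_a\|Q)\le H_j/(4n)$ for all $a$;
\item $M=2$ and $\Div_{1/2}(P_1\|P_2)\le\ell/(4n)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Suppose that some estimator has error at most $\rho$ with probability $1-\eps$. The events $A_a=\{\|\widehat T_n-T(P_a)\|\le\rho\}$ are disjoint. In the first case, some $a$ has $Q^n(A_a)\le e^{-H_j}$. In the second case the same holds with $j=0$, $a=1$ and $Q=P_2$. Put $\alpha=\alpha_j$. H\"older's inequality on $A_a$ and on its complement gives
\[
e^{-\alpha\ell/4}\le\int(dP_a^n)^\alpha(dQ^n)^{1-\alpha}\le Q^n(A_a)^{1-\alpha}+P_a^n(A_a^c)^\alpha\le2e^{-\alpha\ell}.
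\]
This is impossible, since $e^{3\alpha\ell/4}\ge8^{3/8}>2$.
\end{proof}

Fix $P^\circ\in\PP$. For $0<t\le1$, the map
\begin{equation}\label{eq:shrink}
P\mapsto(1-t)P^\circ+tP
\end{equation}
sends $\PP$ into itself and multiplies distances between values of $T$ by $t$. When applied to both arguments, it multiplies $\Div_\alpha$ by at most $t$.

Let $j\ge1$ and $\rho<\omega_j$. For some $Q$, the set $T(\BB_j(Q,1))$ contains more than $N_j$ points that are pairwise more than $\rho$ apart. Applying \eqref{eq:shrink} with $t=1/4$, and then Lemma \ref{lem:fano}, we get $R\ge\rho/8$.

Now let $\rho<\omega_0$. There are $P,P'$ in some $\BB_0(Q,1)$ with $\norm{T(P)-T(P')}>\rho$. Since $h^2\le\Div_{1/2}/2$, the triangle inequality gives $h^2(P,P')\le\min(1,2\ell/n)$. The measure $P''=\frac{31}{32}P+\frac1{32}P'$ then satisfies
\[
\Div_{1/2}(P\|P'')\le4h^2(P,P'')\le\frac{\ell}{4n}.
\]
By Lemma \ref{lem:fano}, $R\ge\rho/64$. \qed

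\subsection{Analysis of Algorithm \ref{alg:pass}}

The first lemma shows that the covers in lines 4 and 10 exist. For line 4, note that $\nu=0$ implies $\lambda\ge2/v>2n$.

\begin{Lemma}\label{lem:scaling}
For $\lambda\ge1$ and any $Q$,
\[
e_j\big(T(\BB_j(Q,\lambda))\big)\le\lambda\omega_j,\qquad e_j(T(\PP))\le2n\,\omega_j .
\]
If $\dim E=D$ and $J_*=\lceil\log_2(2+D/\ell)\rceil$, then
\begin{equation}\label{eq:tail}
\omega_j\le3\cdot2^j\exp(-2^{j/2})\,\omega_0\qquad\text{for } j\ge2J_* .
\end{equation}
\end{Lemma}

\begin{proof}
The first bound follows from \eqref{eq:shrink} with $t=1/\lambda$. For the second, take $t=1/(2n)$. The image of any $P$ under \eqref{eq:shrink} is at least $(1-t)P^\circ$. Hence its divergence $\Div_{\alpha_j}$ from $P^\circ$ is at most $2^j\ln\frac1{1-t}\le H_j/n$, and so it lies in $\BB_j(P^\circ,1)$.

By monotonicity in the order, $\BB_j(Q,1)\subset\BB_0(Q,2^j)$. Thus $e_0(T(\BB_j(Q,1)))\le2^j\omega_0$. By the volume bound, a ball of radius $\rho$ in $E$ is covered by at most $N$ balls of radius $3\rho N^{-1/D}$. Therefore $\omega_j\le3\cdot2^je^{-H_j/D}\omega_0$ for $j\ge1$. Finally, $H_j/D\ge2^{j-J_*}\ge2^{j/2}$ for $j\ge2J_*$.
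\end{proof}

\begin{Lemma}\label{lem:onestep}
Let $\PP_1,\ldots,\PP_M$ be non-empty convex sets of probability measures dominated by $\mu$. Let $q$ be a positive probability vector, $\frac12\le\alpha<1$, $\beta=\frac{1-\alpha}\alpha$ and $\tau>0$. Then there are measurable functions $g_a\ge0$ with $\sum_aq(a)g_a=1$, numbers $\Delta_a\in[0,\infty)$, measures $P_a\in\PP_a$ and a probability measure $Q$, such that for every $a$
\[
\sup_{P\in\PP_a}\int g_a^{-\beta}\,dP\le e^{-(1-\alpha)\Delta_a},\qquad \Div_\alpha(P_a\|Q)\le\Delta_a+\tau .
\]
\end{Lemma}

\begin{proof}
Fix $\eta\in(0,1)$ and a non-empty finite subset of each $\PP_a$. Denote the convex hulls of these subsets by $\PP_a'$. Let $\pi$ be the average of all the chosen measures. We take densities with respect to $\pi$, so that they are bounded. For $p_a\in\PP_a'$ put
\[
\tilde p_a=(1-\eta)p_a+\eta,\qquad S=\sum_aq(a)\tilde p_a^\alpha,\qquad Z=\int S^{1/\alpha}d\pi .
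\]
By Jensen's inequality, $Z\le1$. The $\tilde p_a$ are bounded above and away from zero, so $Z$ is a continuously differentiable function of the mixing coefficients. Choose $(p_a)$ that maximizes it. Define $g_a=\tilde p_a^\alpha/S$, with $g_a=1$ where $d\pi/d\mu=0$, and let $Q$ have density $\psi=S^{1/\alpha}/Z$.

The derivative of $S^{1/\alpha}$ with respect to $\tilde p_a$ is $q(a)S^\beta\tilde p_a^{\alpha-1}=q(a)g_a^{-\beta}$. Optimality therefore gives $\int(p-p_a)g_a^{-\beta}d\pi\le0$ for every $p\in\PP_a'$. Since $\tilde p_ag_a^{-\beta}=\tilde p_a^\alpha(Z\psi)^{1-\alpha}$ and $\tilde p_a^\alpha\le p_a^\alpha+\eta^\alpha$, we obtain
\begin{equation}\label{eq:finite}
\int p\,g_a^{-\beta}d\pi\le\frac1{1-\eta}\int\tilde p_ag_a^{-\beta}d\pi\le\frac{z_a+\eta^\alpha}{1-\eta},\qquad z_a=\int p_a^\alpha\psi^{1-\alpha}d\pi\in[0,1].
\end{equation}

Now let the finite subsets increase and let $\eta$ decrease to $0$. This defines a net. Since $0\le g_a\le1/q(a)$, there is a subnet along which every $g_a$ converges weak$^*$ in $L^\infty(\mu)$ and every $z_a$ converges. Denote the limits by $g_a^*$ and $z_a^*$. After a change on a null set, $g_a^*\ge0$ and $\sum_aq(a)g_a^*=1$ everywhere.

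Fix $P\in\PP_a$. It eventually belongs to $\PP_a'$, and $g_a\to g_a^*$ weakly in $L^2(P)$. On non-negative functions, $g\mapsto\int g^{-\beta}dP$ is convex, and it is lower semicontinuous in $L^2(P)$ by Fatou's lemma. Hence it is weakly lower semicontinuous, and \eqref{eq:finite} yields $\int(g_a^*)^{-\beta}dP\le z_a^*$. In particular, $z_a^*\ge q(a)^\beta>0$.

Take the functions $g_a^*$ and the numbers $\Delta_a=-\ln z_a^*/(1-\alpha)$. Along the subnet, $\Div_\alpha(P_a\|Q)=-\ln z_a/(1-\alpha)$ tends to $\Delta_a$ for every $a$. A sufficiently late member of the subnet provides $P_a$ and $Q$.
\end{proof}

\begin{Lemma}\label{lem:pass}
Suppose that the observations are drawn from $P\in\PP$ and that $T(P)\in C_a$. With probability at least $1-v\eps$, one of the points returned by Algorithm \ref{alg:pass} is within $\lambda\omega_j$ of a point of $C_a$.
\end{Lemma}

\begin{proof}
This is clear if $\nu=0$, so assume that $\nu\ge1$. Then $\nu\ge vn/2$. Put $\alpha=\alpha_j$ and $\beta=2^{-j}$, and let $\Delta_{s,a}$ be the number given by Lemma \ref{lem:onestep} at step $s$. Both $g_{s,a}$ and $\Delta_{s,a}$ are determined by $W_1,\ldots,W_{s-1}$. Successive conditioning gives
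\[
\EE\prod_{s=1}^\nu g_{s,a}(W_s)^{-\beta}e^{(1-\alpha)\Delta_{s,a}}\le1 .
\]
On the other hand, the update of the weights gives
\[
1\ge q_{\nu+1}(a)\ge\frac1{eM}\prod_{s=1}^\nu g_{s,a}(W_s).
\]
By Markov's inequality, with probability at least $1-v\eps$,
\[
(1-\alpha)\sum_s\Delta_{s,a}\le\ln\frac1{v\eps}+\beta(1+\ln M).
\]
Let $\bar P=\frac1\nu\sum_sP_{s,a}$. By convexity, $\bar P\in\PP$ and $T(\bar P)\in C_a$. On the above event, joint convexity of $\Div_\alpha$ gives
\[
\Div_\alpha(\bar P\|\bar Q)\le\frac{(2^j+1)(\ell+\ln\frac1v)+2\ln M+3}{\nu}\le\frac{\lambda H_j}n .
\]
Thus $T(\bar P)$ belongs to the set covered in line 10.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hilbert}}

\begin{Lemma}\label{lem:stage}
In Algorithm \ref{alg:stage}, suppose that $\ln|\mathcal A|\le16H_j/w^2$ and that some $a\in\mathcal A$ is within $\rho$ of $T(P)$. With probability at least $1-w\eps$, the output contains a point within $(1+2w)\rho+Cw^{-6}\omega_j$ of $T(P)$.
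\end{Lemma}

\begin{proof}
Each round multiplies the number of cells by at most $2KN_j$, and $K\le2/w^2$. Hence in every round
\[
\frac{\ln M}{H_j}\le\frac{16}{w^2}+K(1+\ln2K)\le\frac{C}{w^{3}},\qquad v\ge\frac{w^3}2 .
\]
So $\lambda\omega_j\le\gamma$ in every round, where $\gamma=Cw^{-6}\omega_j$.

We follow a sequence of cells that contain $T(P)$, starting with the ball around $a$. In round $i$ we apply Lemma \ref{lem:pass} conditionally on the earlier rounds. Except with probability $w\eps/K$, it provides a point $c_i\in\mathcal C_i$ within $\gamma$ of a point $t_i$ of the current cell. We then move to the cell defined by this $c_i$ and by an interval containing $\ip{T(P)-a,u_i}$.

Suppose that all $K$ rounds succeed. Let $\Pi_i$ be the orthogonal projection onto the span of $u_1,\ldots,u_{i-1}$, and put $x=T(P)-a$ and $z_i=(I-\Pi_i)(c_i-a)$. Then
\[
c_i-T(P)=\Pi_i\big(c_i-T(P)\big)+z_i-(I-\Pi_i)x .
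\]
The points $t_i$ and $T(P)$ lie in the same cell, so their coordinates along each of $u_1,\ldots,u_{i-1}$ differ by at most $\rho/K$. Hence the first term has norm at most $\gamma+\rho/\sqrt K$. The vectors $z_i$ are mutually orthogonal and have norm at most $\rho+\gamma$. The last term has norm at most $\rho$. Averaging over $i$,
\[
\Big\|\frac1K\sum_ic_i-T(P)\Big\|\le\gamma+\frac\rho{\sqrt K}+\frac{\rho+\gamma}{\sqrt K}+\rho\le(1+2w)\rho+2\gamma .\qedhere
\]
\end{proof}

We may assume that the right-hand side in the theorem is finite. For $0\le j\le J$ put
\[
w_j^0=\frac{\omega_j^{1/7}}{\sum_{i=0}^J\omega_i^{1/7}},\qquad w_j=\frac13\sum_{i=0}^J2^{-|i-j|}w_i^0 .
\]
Then $\sum_jw_j\le1$, $w_j\ge w_j^0/3$, and $w_{j+1}\ge w_j/2$.

Let $\mathcal A_{J+1}$ be the centers of a cover of $T(\PP)$ by at most $N_{J+1}$ balls of radius $\rho_{J+1}=e_{J+1}(T(\PP))$. For $j=J,\ldots,0$, let $\mathcal A_j$ be the output of Algorithm \ref{alg:stage} on the input $(\mathcal A_{j+1},\rho_{j+1},j,w_j)$, and set
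\[
\rho_j=(1+2w_j)\rho_{j+1}+Cw_j^{-6}\omega_j .
\]
The size condition of Lemma \ref{lem:stage} is clear for $j=J$. For $j<J$ it holds because
\[
\ln|\mathcal A_{j+1}|\le2w_{j+1}^{-2}H_{j+1}\le16w_j^{-2}H_j .
\]
In total we use at most $n\sum_jw_j\le n$ observations, and we fail with probability at most $\eps\sum_jw_j\le\eps$. The list $\mathcal A_0$ is a single point. Since $\prod_j(1+2w_j)\le e^2$,
\[
R\le\rho_0\le e^2\Big(\rho_{J+1}+C\sum_{j=0}^Jw_j^{-6}\omega_j\Big)\le C\rho_{J+1}+C\Big(\sum_{j=0}^J\omega_j^{1/7}\Big)^7 .
\]
If the infinite sum converges, then $e_{J+1}(T(\PP))\le2n\omega_{J+1}\to0$ by Lemma \ref{lem:scaling}. This proves the second statement. \qed

\subsection{Proof of the upper bounds in Theorem \ref{thm:main}}

Assume that $\omega<\infty$. By \eqref{eq:tail}, $\sum_j\omega_j^{1/7}\le(2J_*+C)\omega^{1/7}$. Since $J_*\le C\Lambda$, the Euclidean bound follows from Theorem \ref{thm:hilbert}.

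For an arbitrary norm, let $b=\lceil\sqrt{J_*}\rceil$ and fix an integer $I\ge0$. Start with the centers of a cover of $T(\PP)$ by at most $N_{(I+1)b}$ balls of radius $\rho_{I+1}=2n\omega_{(I+1)b}$. For $i=I,\ldots,0$, run Algorithm \ref{alg:pass} at level $ib$ with $v=2^{-i-1}$, taking as cells the balls of radius $\rho_{i+1}$ around the current points. In this run $\ln M\le2^bH_{ib}$, so $\lambda\le C2^b4^i$. By Lemma \ref{lem:pass}, if a current point is within $\rho_{i+1}$ of $T(P)$ then, except with probability $2^{-i-1}\eps$, a new point is within
\[
\rho_i=2\rho_{i+1}+C2^b4^i\omega_{ib}
\]
of $T(P)$. The last run returns a single point. Therefore
\[
R\le2^{I+2}n\,\omega_{(I+1)b}+C2^b\sum_{i\ge0}8^i\omega_{ib}.
\]
By \eqref{eq:tail}, the first term vanishes as $I\to\infty$, and the indices with $ib\ge2J_*$ contribute at most $C\omega$ to the sum. The other indices satisfy $i<2\sqrt{J_*}$ and contribute at most $2\cdot8^{2\sqrt{J_*}}\omega$. Thus $R\le C2^{7\sqrt{J_*}}\omega\le e^{C\sqrt\Lambda}\omega$. \qed

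\subsection{Proof of Theorem \ref{thm:regression}}

Let $P_f$ be the law of $(X,Y)$ under Gaussian noise with covariance $\sigma^2I_D$. If $\norm f_X\le\delta_j$, then
\[
\Div_{\alpha_j}(P_{f/2}\|P_0)\le\KL(P_{f/2}\|P_0)\le\frac{H_j}{8n}.
\]
Let $\rho<\bar\omega_j$. For $j\ge1$, there are more than $N_j$ such functions in $\FF$ whose images are pairwise more than $\rho$ apart. For $j=0$, there is one with $\norm{T(f)}>\rho$, and we pair it with $0$. Lemma \ref{lem:fano}, which does not use convexity, gives $R\ge\rho/4$.

For the upper bound we use a polyhedral estimate in the sense of \cite{JN20}, with contrasts evaluated by the median of means as in \cite{LMnorm}. The point is the choice of the contrasts.

\emph{One contrast.} Let $\norm u_X=1$ and $t\ge1$. The variable $\ip{Y,u(X)}$ has mean $\ip{f,u}_X$ and second moment at most $2\sigma^2$. If $t\le n/16$, let $\widehat m_u$ be the median of its averages over $\lceil8t\rceil$ disjoint blocks, each of size at least $n/(32t)$. The inequalities of Chebyshev and Hoeffding give
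\begin{equation}\label{eq:mom}
\Pr\Big(|\widehat m_u-\ip{f,u}_X|>16\sigma\sqrt{t/n}\Big)\le e^{-t}.
\end{equation}
If $t>n/16$, then \eqref{eq:mom} holds with $\widehat m_u=0$.

\emph{The choice of contrasts.} Let $S_j=\{g\in\FF:\norm g_X\le42\delta_j\}$. Since $\FF$ is convex and contains $0$, we can cover $T(S_j)$ by at most $N_j$ balls of radius $42\bar\omega_j$. Set $V_0=\FF$. Given a convex set $V_{j-1}$, consider for each ball $B$ of the $j$-th cover the convex set
\[
G_B=\{g\in V_{j-1}:T(g)\in B\},\qquad d_B=\inf_{g\in G_B}\norm g_X .
\]
If $0<d_B<\infty$, let $u_B$ be the normalized point of least norm in the closure of $G_B$. Then $\ip{g,u_B}_X\ge d_B$ on $G_B$. Let $\UU_j$ be the set of these $u_B$, and put
\[
V_j=\{g\in V_{j-1}:|\ip{g,u}_X|\le28\delta_j\text{ for all }u\in\UU_j\}.
\]

We claim that
\begin{equation}\label{eq:chain}
\norm{T(g)}\le84\sum_{i=0}^j\bar\omega_i\qquad\text{for all } g\in V_j\cap S_j .
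\end{equation}
For $j=0$ this holds because $T(g)$ and $0$ lie in one ball of radius $42\bar\omega_0$. For $j\ge1$, the function $g$ belongs to some $G_B$. Then $d_B\le28\delta_j<42\delta_{j-1}$, so $G_B$ contains some $g'\in V_{j-1}\cap S_{j-1}$. Since $\norm{T(g)-T(g')}\le84\bar\omega_j$, the claim follows by induction.

\emph{The estimator.} For $1\le j\le J$ and $u\in\UU_j$, compute $\widehat m_{u,j}$ from the whole sample, with $t=3H_j$. The bounds \eqref{eq:mom} hold simultaneously, except with probability $\sum_{j\ge1}e^{-2H_j}\le\eps$. Choose $\widehat f\in\FF$ such that $|\widehat m_{u,j}-\ip{\widehat f,u}_X|\le28\delta_j$ for all these $j$ and $u$, and take $\widehat f=0$ if there is none. As $16\sqrt3<28$, on the good event such a function can be found in a fixed countable subset of $\FF$, so the choice can be made measurable.

On the good event, $g=(\widehat f-f)/2$ lies in $V_J$. It also lies in $S_J$, because $\delta_J\ge\sigma$. By \eqref{eq:chain}, $\|T(\widehat f)-T(f)\|\le168\sum_{j\le J}\bar\omega_j$.

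Finally, in finite dimension the volume bound gives $\bar\omega_j\le3\cdot2^{j/2}e^{-H_j/\dim E}\,\bar\omega_0$ for $j\ge1$. So the $\bar\omega_j$ satisfy \eqref{eq:tail}, and the last statement follows. \qed

\section{Examples}

We first return to the problem of \cite{AS}. Let $X$ have a known density on $[-1,1]^d$, bounded away from zero and infinity. Let $\FF$ consist of the $\mathcal C^k$ functions into $\RR^D$ whose partial derivatives of orders $0,\ldots,k$ have Euclidean norm at most $1$. Take $\sigma=1$ in \eqref{eq:regression}. Let $T(f)=L[f](0)$, where $L$ is a differential operator with constant coefficients and degree exactly $m<k$, and put $r=\frac{k-m}{2k+d}$.

\begin{Corollary}\label{cor:stone}
Measure the error in $\ell_q^D$, where $2\le q\le\infty$, and put $s=\frac12-\frac1q$. For $n\ge D+\ell$,
\[
R\asymp\Big(\frac{\ln(1/\eps)}n\Big)^r+\frac{D^{r-s}}{n^r}\quad\text{if } s<r,\qquad\qquad
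R\asymp\Big(\frac{\ln(D/\eps)}n\Big)^r\quad\text{if } s>r .
\]
The constants do not depend on $n$, $D$ or $\eps$.
\end{Corollary}

\begin{proof}
The set $\{T(f):f\in\FF,\ \norm f_X\le\delta\}$ is convex and invariant under orthogonal maps. Up to its boundary it is therefore a Euclidean ball, of some radius $\varphi(\delta)$. Taylor's formula and the equivalence of norms on polynomials, applied to each projection $\ip{f,y}$ with $\norm y_2=1$, give
\[
\varphi(\delta)\le C\big(t^{k-m}+t^{-m-d/2}\delta\big),\qquad 0<t\le1 .
\]
For the reverse bound, take $f(x)=c\,t^k\chi(x/t)\,y$. Here $\chi$ is a smooth bump that coincides near $0$ with a monomial of degree $m$ that $L$ does not annihilate at $0$. Choosing $t^{k+d/2}=\min(1,\delta)$, we get $\varphi(\delta)\asymp\min(1,\delta^{2r})$. Hence
\[
\bar\omega_j\asymp\min(1,H_j/n)^r\,e_j(B_2^D),
\]
where $B_2^D$ is the Euclidean unit ball.

In $\ell_q^D$ we have $e_0(B_2^D)=1$. For $j\ge1$, Sch\"utt's theorem \cite{schutt} states that
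\[
e_j(B_2^D)\asymp
\begin{cases}
1,& H_j\le\ln 2D,\\
\big(\ln(1+D/H_j)/H_j\big)^s,& \ln2D\le H_j\le D,\\
e^{-H_j/D}D^{-s},& H_j\ge D.
\end{cases}
\]
The level $j=0$ contributes $(\ell/n)^r$. If $s<r$, the other levels sum to at most $CD^{r-s}/n^r$, and a level with $H_j\asymp D$ is of this order. If $s>r$, they sum to at most $C(\ln(2D)/n)^r$, and a level with $H_j\asymp\ln2D$ is of this order. When there is no such level, the level $j=0$ dominates. So the two bounds of Theorem \ref{thm:regression} agree.
\end{proof}

For $q=2$ the rate is $((D+\ln\frac1\eps)/n)^r$, as one expects from the sub-Gaussian mean estimator of \cite{LM}. In this normalization the total variance is $D$, and the median trick gives $(D\ln\frac1\eps/n)^r$. Once $\frac12-\frac1q$ exceeds Stone's exponent $r$, the dependence on $D$ becomes logarithmic.

Our second example shows that $\omega$ cannot determine $R$ up to an absolute constant. Let $J\ge8$ and $D=2+4+\cdots+2^J$. Split $\theta\in\RR^D$ into blocks $\theta_i$ of dimension $d_i=2^i$, and define
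\[
\norm\theta_{(p)}=\Big(\sum_{i=1}^J\big(\norm{\theta_i}_2/\sqrt{d_i}\big)^p\Big)^{1/p},\qquad p=1,2.
\]
The second of these norms is Euclidean.

\begin{Proposition}\label{prop:gap}
Let $\PP$ consist of the distributions on $\RR^D$ that have a density and satisfy $\norm{\EE WW^T}_{op}\le2$. Let $T$ be the mean, $\eps=1/8$ and $n\ge16D$. In the norm $\norm\cdot_{(p)}$,
\[
\omega\le\frac C{\sqrt n},\qquad R\ge\frac{c\,(\ln D)^{1/p}}{\sqrt n}.
\]
The same bounds hold for $\sup_j\bar\omega_j$ and $R$ in the model \eqref{eq:regression}, when $\sigma=1$, $\FF$ consists of the constant functions of Euclidean norm at most $1$, and $T(f)$ is the value of $f$.
\end{Proposition}

\begin{proof}
Since $\norm\cdot_{(2)}\le\norm\cdot_{(1)}\le\sqrt J\norm\cdot_{(2)}$, it suffices to treat $p=1$.

By the Cauchy--Schwarz inequality, $\norm{T(P)-T(P')}_2\le4h(P,P')$. Hence both $\omega_j$ and $\bar\omega_j$ are at most $C\sqrt{H_j/n}\,e_j(B_2^D)$. Clearly $e_0(B_2^D)\le3$. For $j\ge1$, approximate each block with $d_i\le cH_j$ to Euclidean accuracy $d_i/H_j$, and replace the other blocks by zero. If $c$ is small, the logarithm of the number of points used is at most
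\[
\sum_{d_i\le cH_j}d_i\ln(3H_j/d_i)\le H_j .
\]
The error is at most $\sum_{d_i\le cH_j}\sqrt{d_i}/H_j+\sum_{d_i>cH_j}d_i^{-1/2}\le C/\sqrt{H_j}$. This proves the first bound.

Both models contain the laws $N(\theta,I_D)$ with $\norm\theta_2\le1$. Draw $\theta$ from $N(0,I_D/n)$. By Markov's inequality, $\norm\theta_2\le1$ with probability at least $15/16$. So an estimator with error $\rho$ and failure probability $1/8$ succeeds under this prior with probability greater than $1/2$. The posterior is Gaussian with covariance $I_D/(2n)$. By Anderson's inequality,
\[
\Pr\big(\norm G_{(1)}\le\rho\sqrt{2n}\big)>1/2,
\]
where $G$ is a standard Gaussian vector. By the Gaussian Poincar\'e inequality, each $\norm{G_i}_2$ has variance at most $1$. Thus $\norm G_{(1)}$ has mean at least $J/\sqrt2$ and variance at most $1$. Chebyshev's inequality now gives $\rho\sqrt{2n}\ge J/2$.
\end{proof}

\begin{thebibliography}{99}
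\bibitem{AS} Y. Aizenbud and B. Sober. Convergence rates of vector-valued local polynomial regression. arXiv preprint, 2021.
\bibitem{BM} D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv preprint, 2025.
\bibitem{birge} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 1983.
\bibitem{chen} F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu. Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability. \emph{NeurIPS}, 2024.
\bibitem{donoho} D. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22, 1994.
\bibitem{DL} D. Donoho and R. Liu. Geometrizing rates of convergence, II and III. \emph{Ann. Statist.}, 19, 1991.
\bibitem{vEH} T. van Erven and P. Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
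\bibitem{esposito} A. R. Esposito. Minimax quantile bounds via information measures. arXiv:2608.20857, 2026.
\bibitem{gallager} R. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory}, 11, 1965.
\bibitem{gunt} A. Guntuboyina. Lower bounds for the minimax risk using $f$-divergences, and applications. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{IK} I. Ibragimov and R. Khasminskii. On nonparametric estimation of the value of a linear functional in Gaussian white noise. \emph{Theory Probab. Appl.}, 29, 1985.
\bibitem{JN09} A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. \emph{Ann. Statist.}, 37, 2009.
\bibitem{JN20} A. Juditsky and A. Nemirovski. \emph{Statistical Inference via Convex Optimization}. Princeton University Press, 2020.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. Exploration by optimisation in partial monitoring. \emph{COLT}, 2020.
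\bibitem{lecam} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1, 1973.
\bibitem{LM} G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.}, 47, 2019.
\bibitem{LMnorm} G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields}, 175, 2019.
\bibitem{MVS} T. Ma, K. Verchand and R. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.
\bibitem{neykov} M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory}, 69, 2023.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{PW} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
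\bibitem{schutt} C. Sch\"utt. Entropy numbers of diagonal operators between symmetric Banach spaces. \emph{J. Approx. Theory}, 40, 1984.
\bibitem{SN} S. Shrotriya and M. Neykov. Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436, 2022.
\bibitem{sibson} R. Sibson. Information radius. \emph{Z. Wahrsch. Verw. Gebiete}, 14, 1969.
\bibitem{stone} C. Stone. Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.}, 8, 1980.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.
\end{thebibliography}

\end{document}
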